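# Stability of common paths in multiple-subject vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple-subject vector autoregression (multi-VAR) model, the shared transition matrix is identified one entry at a time, by discarding the subjects that are outliers at that entry. It is asked whether this common matrix is stable when all subjects are. It need not be, even when every subject is arbitrarily close to white noise. If the $d\times d$ individual matrices have spectral norm at most $\rho$ and a fraction $e$ of the subjects may be outliers at each entry, the largest spectral radius of the common matrix is shown to be $(1+o(1))\rho\sqrt{ed/(1-e)}$. Sharp constants are also obtained in terms of the sparsity, the number of unique paths and the threshold of the loss. The result is extended to general equivariant identification rules and higher lag orders, and weighted means are shown to be the only entrywise rules that are always safe. The lower bounds rest on a construction of matrices with prescribed joint entry frequencies and asymptotically minimal norm. It also yields dense bipartite graphs with asymptotically optimal spectral expansion at every density.

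## 1 Introduction

### 1.1 Common Dynamics in Multiple-Subject Time Series Models

The multi-VAR model of Fisher et al. (2022) describes the series of $K$ subjects by transition matrices of the form

$$\Phi^{(k)}=\Phi^{(0)}+U^{(k)},\qquad k\in[K]:=\{1,\dots,K\}. \tag{1}$$

The entries of $\Phi^{(0)}$ are the *common paths*, and those of $U^{(k)}$ are the *unique paths*. Kim, Fisher and Pipiras (2025), following Maity et al. (2022), identify (1) with a redescending loss. Each common path is then an average over the subjects that are inliers for that path. They assume that each subject is stable and that at least $4/7$ of the subjects are inliers at each path, and they develop estimators and tests for $\Phi^{(0)}$.

It is natural to read $\Phi^{(0)}$ as the dynamics that the subjects share, and to use it for impulse responses or for forecasting a new subject. This presumes that the VAR model with matrix $\Phi^{(0)}$ is stable. However, the inliers change from path to path, so $\Phi^{(0)}$ need not be a convex combination of the individual matrices. We ask how unstable it can be.

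A small example shows that there is an issue. There are $16$ subjects with $16$ variables such that every path equals $0.1$ for ten subjects and $-0.1$ for the other six, and every individual matrix has spectral norm $0.4$. All common paths equal $0.1$, so the common matrix has the eigenvalue $1.6$. Details are given in Section 5.

### 1.2 Related Works

Entrywise agreement is used to define shared parameters in several recent studies. Fan et al. (2026) identify a shared VAR matrix by an entrywise majority of stable clients, and Li and Li (2026) study regression coefficients that are shared up to sparse exceptions. These works concern identification and estimation error. We know of no earlier bound on the spectral radius of a matrix identified in this way.

In matrix theory, entrywise geometric means of nonnegative stable matrices are known to be stable (Karlin and Ost, 1985; see also Elsner et al., 1990). Those results do not cover signed coefficients or robust averages. Our characterization of weighted means is in the spirit of results on linear opinion pools (Aczél and Wagner, 1980; McConway, 1981). There the preserved constraint is a linear equation, whereas here it is a spectral inequality.

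Our lower bounds need matrices whose entries have prescribed frequencies, with mean zero and variance $\sigma^2$, and whose norm is close to the smallest possible value $\sigma\sqrt d$. Independent entries give $2\sigma\sqrt d$ (Yin et al., 1988). For entries whose signs may be chosen freely, Hadamard matrices and orthogonal designs remove the factor 2 (Paley, 1933; Geramita and Seberry, 1979). Symmetric block designs do so for certain two-point distributions (see Balonin and Seberry, 2015). The distributions needed here are skewed and multivariate, and we are not aware of an earlier construction that covers them.

### 1.3 Contributions

First, we bound the spectral radius of $\Phi^{(0)}$ in terms of the dimension, the sparsity, the number of unique paths and the threshold. Each bound has the best possible leading constant for every fixed $K\ge3$. The bound in the dimension can be attained exactly if and only if a corresponding symmetric design exists.

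Second, we determine the worst case for every symmetric, odd, translation-equivariant rule and every fixed lag order. This covers the median, trimmed means and M-estimators. We also show, with no continuity assumption, that only weighted means always turn contractions into a stable matrix.

Third, we construct matrices of asymptotically minimal norm for any finite list of vector-valued entries with mean zero. As a by-product, for every $\theta\in(0,1)$, the spectral-norm distance from the constant matrix with entries $\theta$ to the nearest $0/1$ matrix is $(1+o(1))\sqrt{\theta(1-\theta)d}$.

### 1.4 Organization of Paper

Section 2 sets up the model. Section 3 describes the results for the redescending loss, and Section 4 those for other rules. Section 5 gives examples and Section 6 concludes. Formal statements and proofs are in the Supplementary Material.

## 2 Model Description

### 2.1 Multi-VAR Model

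Subject $k$ follows the $d$-dimensional model

$$X_t^{(k)}=\Phi_1^{(k)}X_{t-1}^{(k)}+\dots+\Phi_p^{(k)}X_{t-p}^{(k)}+\epsilon_t^{(k)}.$$

Write $\|\cdot\|$, $\|\cdot\|_F$ and $r(\cdot)$ for the spectral norm, Frobenius norm and spectral radius, and $J$ for the matrix of ones. A model is *stable* if $\det(I-\sum_\ell\Phi_\ell z^\ell)\neq0$ for $|z|\le1$. It is *explosive* if this determinant vanishes at some $|z|<1$. Its *gain* is

$$\|\Phi\|_\infty=\max_{|z|\le1}\Big\|\sum_{\ell=1}^p\Phi_\ell z^\ell\Big\|,$$

and a gain below one implies stability. Unless stated otherwise, $p=1$ and the lag index is dropped. The gain is then the spectral norm, and stability means $r(\Phi)<1$.

We assume $\|\Phi^{(k)}\|\le\rho$ for all $k$. The simulations of Kim et al. (2025) impose this with $\rho=0.95$. A bound on the individual spectral radii alone gives no control over $\Phi^{(0)}$ (see Section 5).

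### 2.2 Identification

For a threshold $\eta>0$, the common paths are

$$\Phi^{(0)}_{ij}\in\operatorname*{argmin}_{x\in\mathbb R}\sum_{k=1}^K\min\{(\Phi^{(k)}_{ij}-x)^2,\eta^2\}. \tag{2}$$

Any choice of minimizer is allowed. Subject $k$ is an *outlier* at $(i,j)$ if $|\Phi^{(k)}_{ij}-\Phi^{(0)}_{ij}|>\eta$, and $e_{ij}$ denotes the fraction of outliers. We assume $e_{ij}\le e<1/2$. The condition of Kim et al. (2025) corresponds to $e=3/7$.

Two measures of sparsity are used. The first, $s$, bounds the number of nonzero entries in any row of any $\Phi^{(k)}$. The second, $u$, bounds $\sum_je_{ij}$ for every $i$. This sum is the average number of outlying paths per subject in equation $i$.

## 3 Stability under the Redescending Loss

### 3.1 Worst-Case Spectral Radius

Proposition S.1 in the Supplementary Material shows that

$$\frac{r(\Phi^{(0)})}{\rho}\le\min\left\{1+\sqrt{\frac{e(d-1)}{1-e}},\ \ \frac{1+\sqrt s}{2(1-e)},\ \ 1+\sqrt{\frac{u}{1-e}},\ \ 1+\frac{\rho}{\eta\sqrt{1-e}}\right\}. \tag{3}$$

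Proposition S.2 shows that none of the four leading constants can be reduced. In particular, for fixed $e$, adding subjects does not help. With $e=3/7$ and $s$ large, the individual norms must be below about $8/(7\sqrt s)$ before sparsity alone guarantees a stable common model.

For given $d$ and $e$, the first bound can be attained exactly if and only if there is a symmetric design with $d$ points and block size $ed$. For $d=4n-1$ and $ed=2n-1$, this is equivalent to the existence of a Hadamard matrix of order $4n$. An exact formula for all $d$ and $e$ would therefore decide the Hadamard conjecture.

### 3.2 Construction of Extremal Subjects

Give each path a positive value for most subjects and a larger negative value for the rest, so that its mean over subjects is zero. With entries of order one, the common matrix has an eigenvalue of order $d$, while the individual matrices can have norm of order $\sqrt d$.

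The difficulty is to place the negative values so that all $K$ individual norms are asymptotically minimal at once. Proposition S.5 does this with a single array of symbols, built from quadratic forms over a field of characteristic two. Every substitution of numbers with mean zero into this array gives a matrix of nearly minimal norm.

## 4 Other Identifications

One might hope to avoid the problem by replacing (2) with another entrywise rule $f:\mathbb R^K\to\mathbb R$. For $x\in\mathbb R^K$, let $\bar x$ be its mean and $V(x)=K^{-1}\sum_k(x_k-\bar x)^2$. Suppose that $f$ is symmetric in the subjects and equivariant under affine changes of units, and put

$$D(f)=\sup_{V(x)>0}\frac{|f(x)-\bar x|}{\sqrt{V(x)}}. \tag{4}$$

If $0<D(f)<\infty$, Proposition S.3 shows that the critical individual gain, below which the common VAR($p$) model is always stable, is

$$\frac{1+o(1)}{D(f)\sqrt{dp}},\qquad d\to\infty. \tag{5}$$

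For the mean trimmed by $m$ values at each end, $D(f)=\sqrt{m/(K-m)}$. For the median with odd $K$, it is $\sqrt{(K-1)/(K+1)}$. The proposition also treats rules with a tuning constant.

The obstruction is present in small dimensions as well. Consider entrywise rules that return the shared value whenever all subjects agree. For $d\ge3$, Proposition S.4 shows that such a rule maps all matrices of norm below one to a stable matrix only if it is a weighted mean.

## 5 Examples

**Designs.** Let $H=(J_4-2I_4)\otimes(J_4-2I_4)$. Then $HH^\top=16I$, and each row of $H$ has ten entries $+1$ and six entries $-1$. With $S$ the cyclic shift matrix, the subjects $\Phi^{(k)}=0.1\,HS^k$, $k\in[16]$, form the example of Section 1.1.

For $\eta<0.1$, this example meets the inlier and separation conditions of Kim et al. (2025). With unit innovation variances, each subject has stationary covariance $I/0.84$, so the precision matrices are diagonal. Any consistent estimator of $\Phi^{(0)}$ is explosive with probability tending to one.

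The table lists further cases of equality in the first bound of (3), each with $K=d$.

| Design | $e$ | $r(\Phi^{(0)})/\rho$ |
|---|---|---|
| $(d,1,0)$, $d\ge3$ | $1/d$ | $2$ |
| $(7,3,1)$ | $3/7$ | $1+3/\sqrt2$ |
| $(21,5,1)$ | $5/21$ | $7/2$ |
| $(16,6,2)$ | $3/8$ | $4$ |
| $(40,13,4)$ | $13/40$ | $16/3$ |

In the first row, each subject has one unique path per equation, and no two subjects have a unique path in the same position.

**Random unique paths.** Algebraic structure is needed only for the exact constant. In the construction of Section 3.2, choose the outlying subjects at random, independently across paths. Each subject then has i.i.d. centered entries. By Yin et al. (1988), the individual norms are asymptotically twice the minimum, so such subjects already reach half of the worst case.

**Spectral radii alone.** Take a directed cycle on three variables with all weights equal to $t>2\eta$, and let subject $k\in[3]$ lack edge $k$. Every individual matrix is nilpotent, while $r(\Phi^{(0)})=t$. This is Condorcet's voting cycle.

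## 6 Discussion

Robust entrywise identification and stability of the common model conflict, and (3) and (5) measure the conflict sharply. The common paths remain meaningful one at a time. Before they are used together as a dynamical system, their spectral radius should be checked.

The large effects come from unique paths that oppose the common ones. This resembles neural networks whose excitatory part is unstable without inhibition (Tsodyks et al., 1997). It cannot occur when all common and unique coefficients are nonnegative, as in the main simulations of Kim et al. (2025), because then $0\le\Phi^{(0)}\le\Phi^{(k)}$ entrywise.

Two limitations remain. The construction behind Proposition S.5 requires very large $d$, so we have no useful rate for the $o(1)$ terms. Also, (5) holds for fixed $p$, and the sharp constant for fixed $d$ and growing $p$ is not determined here.

---

# Supplementary Material

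## S.1 Theoretical Results

### S.1.1 Theory on the Redescending Loss

**Assumption S.1.** We have $p=1$, $d\ge2$ and $\|\Phi^{(k)}\|\le\rho$ for all $k\in[K]$. The matrix $\Phi^{(0)}$ satisfies (2), and $e_{ij}\le e$ for all $i,j$, where $0<e<1/2$.

A *symmetric $(d,b,\lambda)$ design* is a $d\times d$ zero-one matrix $B$ with all row and column sums equal to $b$ and $BB^\top=(b-\lambda)I+\lambda J$. We allow $b=1$.

**Proposition S.1.** *Suppose that Assumption S.1 holds.*

*(a) The right side of (3) bounds $\|\Phi^{(0)}\|/\rho$, and hence $r(\Phi^{(0)})/\rho$.*

*(b) Given $d$ and $e$, the ratio $r(\Phi^{(0)})/\rho$ equals the first bound in (3) for some $K$, $\eta$ and individual matrices if and only if a symmetric design with $d$ points and block size $ed$ exists.*

**Proposition S.2.** *Fix integers $K\ge3$ and $1\le m<K/2$, and let $e=m/K$. The suprema below are over models satisfying Assumption S.1.*

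*(a) For given $d,u,\eta,\rho$, put $w=\min\{ed,\,u,\,\rho^2/\eta^2\}$. As $w\to\infty$,*

$$\sup r(\Phi^{(0)})=(1+o(1))\,\rho\sqrt{\frac{w}{1-e}}.$$

*(b) For given $s$ and $\rho$, with $d,u,\eta$ unrestricted, as $s\to\infty$,*

$$\sup r(\Phi^{(0)})=(1+o(1))\,\frac{\rho\sqrt s}{2(1-e)}.$$

In the extremal models, the inliers agree exactly. After decreasing $\eta$, these models also satisfy the separation condition of Kim et al. (2025). That condition therefore does not improve the constants for $d$, $s$ or $u$.

### S.1.2 Theory on Other Identifications

Let $f:\mathbb R^K\to\mathbb R$ be invariant under permutations, odd, and such that $f(x+t\mathbf 1)=f(x)+t$. For a tuning constant $\eta>0$, define each entry of each $\Phi^{(0)}_\ell$ as $\eta f(x/\eta)$, where $x\in\mathbb R^K$ collects the individual values of that entry. Put

$$\Omega_f(v)=\sup\left\{\frac1n\sum_{i=1}^n|f(y_i)-\bar y_i|:\ n\ge1,\ y_i\in\mathbb R^K,\ \frac1n\sum_{i=1}^nV(y_i)\le v\right\}.$$

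Note that $\Omega_f(v)>0$ for all $v>0$ unless $f$ is the mean, because a list can be padded with zero vectors.

**Proposition S.3.** *Fix $K$, $p$ and $f$, and consider subjects with $\|\Phi^{(k)}\|_\infty\le\rho$.*

*(a) We have $\|\Phi^{(0)}\|_\infty\le\rho+dp\,\eta\,\Omega_f\big(\rho^2/(dp\,\eta^2)\big)$.*

*(b) Let $\eta=\tau\rho/\sqrt{dp}$ for a fixed $\tau>0$. Then*

$$\lim_{d\to\infty}\frac{\sup r\big(\sum_\ell\Phi^{(0)}_\ell\big)}{\rho\sqrt{dp}}=\tau\,\Omega_f(\tau^{-2}).$$

*The limit is approached by models with nonnegative common paths. Such a common model is explosive whenever $r(\sum_\ell\Phi^{(0)}_\ell)>1$.*

*(c) If also $f(cx)=cf(x)$ for $c>0$, the limit is $D(f)$. If moreover $0<D(f)<\infty$, the critical gain is given by (5).*

**Proposition S.4.** *Fix $d\ge3$. Let $f:(-1,1)^K\to\mathbb R$ be any function with $f(t,\dots,t)=t$, applied entrywise.*

*(a) The common matrix is stable whenever all $\|\Phi^{(k)}\|<1$ if and only if $f(x)=\sum_kw_kx_k$ with $w_k\ge0$ and $\sum_kw_k=1$.*

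*(b) It is stable whenever all $\Phi^{(k)}$ are stable with entries in $(-1,1)$ if and only if $f(x)=x_k$ for a fixed $k$.*

### S.1.3 Theory on Matrices with Prescribed Entries

**Proposition S.5.** *Let $x_1,\dots,x_N\in\mathbb R^K$ have sum zero. Put $x_0=0$ and $\sigma_k^2=N^{-1}\sum_{a=1}^Nx_{a,k}^2$. Fix $p\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large $d$, there are $d'\le d$ and $d'\times d'$ arrays $A_1,\dots,A_p$ with labels in $\{0,1,\dots,N\}$ such that:*

*(a) in every row and column of every array, each nonzero label occurs between $(1-\varepsilon)d/N$ and $d/N$ times;*

*(b) the matrices $M^{(k)}_\ell$ obtained from $A_\ell$ by replacing each label $a$ with $x_{a,k}$ satisfy $\|M^{(k)}\|_\infty\le\sigma_k\sqrt{dp}$ for all $k$.*

By Parseval's identity applied to one row, (a) forces $\|M^{(k)}\|_\infty\ge\sigma_k\sqrt{(1-\varepsilon)dp}$. Thus (b) is asymptotically optimal.

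**Proposition S.6.** *For every $\theta\in(0,1)$, as $d\to\infty$,*

$$\min_{B\in\{0,1\}^{d\times d}}\|B-\theta J\|=(1+o(1))\sqrt{\theta(1-\theta)d}.$$

## S.2 Proofs of Theoretical Results

The proof of Proposition S.5 uses only Lemmas S.4 and S.5. We repeatedly use the fact that the spectral radius of a nonnegative matrix is an eigenvalue and is at least the smallest row sum.

### S.2.1 Proof of Proposition S.1

Rescale so that $\rho=1$. Let $\bar\Phi$ be the mean of the individual matrices, and let $\Delta=\Phi^{(0)}-\bar\Phi$. Let $V_{ij}$ and $Q_{ij}$ be the variance and the mean square of entry $(i,j)$ across subjects. Then $\|\bar\Phi\|\le1$, $V_{ij}\le Q_{ij}$, and all row and column sums of $(Q_{ij})$ are at most one. With $D^2=e/(1-e)$, Lemmas S.1 and S.3(a) give

$$\Delta_{ij}^2\le\frac{e_{ij}}{1-e_{ij}}V_{ij}\le D^2V_{ij}. \tag{S.1}$$

First, consider (a). Put $t=\|\bar\Phi\|$. Since $\sum_{i,j}V_{ij}=K^{-1}\sum_k\|\Phi^{(k)}\|_F^2-\|\bar\Phi\|_F^2$,

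$$\|\Phi^{(0)}\|\le t+\|\Delta\|_F\le t+D\sqrt{d-\|\bar\Phi\|_F^2}\le t+D\sqrt{d-t^2}\le1+D\sqrt{d-1}. \tag{S.2}$$

The last step holds because $t+D\sqrt{d-t^2}$ is strictly increasing on $[0,1]$ when $D<1$ and $d\ge2$. This is the first bound.

By (S.1) and Lemma S.2, $\|\Delta\|\le\sqrt{u/(1-e)}$, which gives the third bound. Lemma S.3(a) gives $\sum_je_{ij}\le\eta^{-2}\sum_jV_{ij}\le\eta^{-2}$. The fourth bound therefore follows from the third.

For the second bound, fix an entry with individual values $x\in\mathbb R^K$ and common value $\mu$. Since $\mu$ is the mean of at least $(1-e)K$ of the values,

$$-\frac1K\sum_k\max(-x_k,0)\le(1-e)\mu\le\frac1K\sum_k\max(x_k,0).$$

Equivalently, $|2(1-e)\mu-\bar x|\le K^{-1}\sum_k|x_k|$. The square of the right side is at most $a_{ij}Q_{ij}$, where $a_{ij}$ is the fraction of subjects with a nonzero value. The row sums of $(a_{ij})$ are at most $s$. Lemma S.2 gives $\|2(1-e)\Phi^{(0)}-\bar\Phi\|\le\sqrt s$, and the second bound follows.

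Next, consider (b), and suppose that equality holds. Then every step of (S.2) is an equality. Hence $\|\bar\Phi\|=\|\bar\Phi\|_F=1$, and (S.1) is an equality at every entry. Also $\|\Phi^{(k)}\|_F^2=d$, so every $\Phi^{(k)}$ is orthogonal.

Let $\xi,\zeta$ be unit vectors with $\xi^\top\Phi^{(0)}\zeta=\|\Phi^{(0)}\|$. Then $\xi^\top\bar\Phi\zeta=\|\bar\Phi\|_F$ and $\xi^\top\Delta\zeta=\|\Delta\|_F$, so

$$\bar\Phi=\xi\zeta^\top,\qquad\Delta=D\sqrt{d-1}\,\xi\zeta^\top.$$

It follows that $V_{ij}=(d-1)\xi_i^2\zeta_j^2$ and $Q_{ij}=d\,\xi_i^2\zeta_j^2$. By orthogonality, the rows and columns of $(Q_{ij})$ sum to one. Thus $\xi_i^2=\zeta_j^2=1/d$. After changing signs of rows and columns, we may assume $\xi=\zeta=\mathbf 1/\sqrt d$.

Equality in (S.1) now forces $e_{ij}=e$. By Lemma S.1, it also forces one inlier value and one outlier value at each entry. These values do not depend on $(i,j)$, because $\bar\Phi$ and $\Phi^{(0)}$ are constant matrices. Hence $\Phi^{(k)}=aJ-cB_k$, with $c>0$ and zero-one matrices $B_k$ whose mean is $eJ$.

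The numbers $\xi^\top\Phi^{(k)}\xi$ are at most one and have mean one. So $\Phi^{(k)}$ and its transpose both fix $\mathbf 1$. All $B_k$ therefore have the same constant row and column sums, which must equal $ed$. Finally, $c^2B_kB_k^\top=I+(a^2d-2a)J$, so $B_k$ is a symmetric design.

Conversely, let $B$ be a symmetric $(d,b,\lambda)$ design with $b=ed$. Then $b-\lambda=b(d-b)/(d-1)$. Put $c=(b-\lambda)^{-1/2}$ and $a=(1+cb)/d$. The matrix $aJ-cB$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ isometrically onto itself, so it is orthogonal.

Take $K=d$ and $\Phi^{(k)}=(aJ-cB)S^k$, with $S$ the cyclic shift. At each entry, exactly $b$ subjects differ from $a$. For small $\eta$, Lemma S.3(b) gives $\Phi^{(0)}=aJ$, whose spectral radius is $1+cb=1+D\sqrt{d-1}$. ∎

### S.2.2 Proof of Proposition S.2

The upper bounds follow from Proposition S.1. Fix $\varepsilon\in(0,1)$.

For (a), let $x\in\mathbb R^K$ have $K-m$ coordinates $\sqrt{e/(1-e)}$ and $m$ coordinates $-\sqrt{(1-e)/e}$. Its $K$ cyclic shifts have sum zero, and $\sigma_k=1$ for this list. Let $d_0$ be the largest integer strictly below $w/e$. Apply Proposition S.5 with $p=1$ and $d_0$ in place of $d$. Set $\Phi^{(k)}=\rho M^{(k)}/\sqrt{d_0}$, padded with zeros to order $d$. Then $\|\Phi^{(k)}\|\le\rho$.

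At each entry with a nonzero label, the two individual values differ by

$$\frac{\rho}{\sqrt{e(1-e)d_0}}>\frac{\rho}{\sqrt{(1-e)w}}\ge\frac{\eta}{\sqrt{1-e}}.$$

By Lemma S.3(b), the common path there is the majority value, and $e_{ij}=e$. At all other entries, the common path and $e_{ij}$ are zero. In particular, $\sum_je_{ij}\le ed_0\le u$. The leading $d'\times d'$ block of $\Phi^{(0)}$ is nonnegative, with row sums at least $(1-\varepsilon)\rho\sqrt{ed_0/(1-e)}$. Since $ed_0/w\to1$, this proves (a).

For (b), let $x$ have $K-m$ coordinates $1$ and $m$ coordinates $-1$. Let $y$ have $K-m$ coordinates $0$ and $m$ coordinates $-1$. List each cyclic shift of $x$ exactly $m$ times, and each cyclic shift of $y$ exactly $K-2m$ times.

This list has $K(K-m)$ members and sum zero. In each coordinate, a fraction $2e$ of the members are nonzero, so $\sigma_k^2=2e$. A fraction $e/(1-e)$ of the members have majority value $1$, and the others have majority value $0$.

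Apply Proposition S.5 with $d_0=\lfloor s/(2e)\rfloor$, and set $\Phi^{(k)}=\rho M^{(k)}/\sqrt s$. These matrices have norm at most $\rho$ and at most $s$ nonzero entries per row. For small $\eta$, Lemma S.3(b) shows that $\Phi^{(0)}$ is nonnegative, with row sums at least

$$(1-\varepsilon)\frac{e\,d_0}{1-e}\cdot\frac{\rho}{\sqrt s}=(1-\varepsilon-o(1))\frac{\rho\sqrt s}{2(1-e)}.\qquad∎$$

### S.2.3 Proof of Proposition S.3

For (a), let $\Delta_\ell=\Phi^{(0)}_\ell-\bar\Phi_\ell$. By Parseval's identity, $\sum_{\ell,j}(\Phi^{(k)}_\ell)_{ij}^2\le\rho^2$ for every $i$ and $k$. After division by $\eta$, the $dp$ vectors of individual values in row $i$ therefore have average variance at most $v=\rho^2/(dp\,\eta^2)$. Hence

$$\sum_{\ell,j}|(\Delta_\ell)_{ij}|\le dp\,\eta\,\Omega_f(v),$$

and the same holds for columns. Apply Lemma S.2 to $\sum_\ell\Delta_\ell z^\ell$ with $a_{ij}=b_{ij}=\sum_\ell|(\Delta_\ell)_{ij}|$. Together with $\|\bar\Phi\|_\infty\le\rho$, this proves (a).

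For (b), the upper bound follows from (a). For the lower bound, take any list $y_1,\dots,y_n$ admissible in the definition of $\Omega_f(\tau^{-2})$, and let $\omega$ be its value. By translation equivariance and oddness, we may assume $\bar y_i=0$ and $f(y_i)\ge0$.

Apply Proposition S.5 to the $nK$ cyclic shifts of these vectors, for which $\sigma_k\le1/\tau$. Set $\Phi^{(k)}_\ell=\eta M^{(k)}_\ell$, padded with zeros. The gains are at most $\eta\sqrt{dp}/\tau=\rho$. Since $f$ is permutation invariant and $f(0)=0$, all common paths are nonnegative. The leading block of $\sum_\ell\Phi^{(0)}_\ell$ has row sums at least

$$(1-\varepsilon)\,dp\,\eta\,\omega=(1-\varepsilon)\,\rho\sqrt{dp}\,\tau\omega.$$

This proves the limit.

For nonnegative common paths and $z\in[0,1]$, the number $r(\sum_\ell\Phi^{(0)}_\ell z^\ell)$ is an eigenvalue. It is continuous in $z$ and vanishes at $z=0$. If it exceeds one at $z=1$, it equals one at some $z\in(0,1)$, so the model is explosive.

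For (c), the Cauchy–Schwarz inequality gives $\Omega_f(v)\le D(f)\sqrt v$, and rescaling a single vector gives equality. By (a), the common model is stable if $\rho(1+D(f)\sqrt{dp})<1$. By (b) and scale equivariance, it can be explosive for large $d$ if $\rho D(f)\sqrt{dp}>1+\varepsilon$. This gives (5). ∎

The value of $D(f)$ for trimmed means follows from Lemma S.1. The trimmed mean lies between the means of the smallest and the largest $K-m$ values, and the vector $x$ in the proof of Proposition S.2(a) attains the resulting bound.

### S.2.4 Proof of Proposition S.4

Sufficiency is clear in both parts. For necessity in (a), pad with zeros to reduce to $d=3$. The function $\tilde f(x)=-f(-x)$ satisfies the same hypotheses as $f$. Matrices with one nonzero diagonal entry show that $|f|<1$. If the individual matrices are symmetric with norm below one, then $\Phi^{(0)}$ is symmetric and stable, so

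$$v^\top\Phi^{(0)}v<v^\top v\qquad\text{for all }v\ne0. \tag{S.3}$$

*Step 1: $f$ is differentiable at zero.* Let $A=(J-I)/2$, with eigenvalues $1,-1/2,-1/2$. Take $x,y,z\in\mathbb R^K$ with $x+y+z=0$ and all coordinates at most $\delta$ in absolute value, where $\delta>0$ is small.

The perturbation $\operatorname{diag}(x_k,y_k,z_k)$ has no first-order effect on the simple top eigenvalue of $A$, whose eigenvector is $\mathbf 1$. Hence, for a sufficiently large absolute constant $C$, the matrices

$$\Phi^{(k)}=(1-C\delta^2)A+\operatorname{diag}(x_k,y_k,z_k)$$

have norm below one. Taking $v=\mathbf 1$ in (S.3) gives $f(x)+f(y)+f(z)<3C\delta^2$. The same argument for $\tilde f$ and $(-x,-y,-z)$ gives the lower bound $-3C\delta^2$.

Apply this to the triples $(x,y,-x-y)$ and $(x+y,0,-x-y)$. With $|\cdot|$ the maximum norm, we obtain near zero

$$|f(x+y)-f(x)-f(y)|\le C'(|x|+|y|)^2.$$

We now use the standard Hyers–Ulam argument, in the form of Gajda (1991). Successive terms of $2^nf(2^{-n}x)$ differ by at most $C'2^{-n}|x|^2$. The limit $L(x)$ therefore exists, is additive, and satisfies $|f(x)-L(x)|\le2C'|x|^2$ near zero. It is bounded near zero, so it is linear, say $L(x)=\sum_kw_kx_k$. Also $L(\mathbf 1)=1$.

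*Step 2: $f=L$ everywhere.* Fix $x\in(-1,1)^K$ and put $a=\mathbf 1-x$. For small $\theta,\delta>0$, define

$$P=\begin{pmatrix}0&1/2&0\\1/2&3/4&0\\0&0&1\end{pmatrix},\qquad \xi=\begin{pmatrix}\theta\\0\\-1\end{pmatrix},\qquad \Phi^{(k)}=P-a_k\xi\xi^\top-\operatorname{diag}(0,\delta,0).$$

The matrix $I-P$ is positive semidefinite, with kernel spanned by $(1,2,0)^\top$ and $(0,0,1)^\top$. No nonzero vector in this kernel is orthogonal to both $\xi$ and $(0,1,0)^\top$. Since $a_k>0$, the matrix $I-\Phi^{(k)}$ is positive definite.

At $\theta=\delta=0$, the eigenvalues of $\Phi^{(k)}$ are $1$, $-1/4$ and $x_k$. They therefore stay above $-1$ for small $\theta,\delta$, and so $\|\Phi^{(k)}\|<1$.

Use $v=(1,2,\theta)^\top$ in (S.3) and let $\delta\to0$. This gives

$$f(-\theta^2a)+2\theta f(\theta a)+\theta^2f(x)\le\theta^2.$$

Divide by $\theta^2$ and let $\theta\to0$. By Step 1, $f(x)\le1-L(a)=L(x)$. The same inequality for $\tilde f$ gives $f=L$. Finally, $|f|<1$ implies $\sum_k|w_k|\le1=\sum_kw_k$, so all $w_k\ge0$.

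For (b), part (a) shows that $f$ is a weighted mean. Suppose $0<w_k<1$. Give subject $k$ the matrix $\begin{pmatrix}t&1/2\\0&t\end{pmatrix}$ and all other subjects its transpose, padded with zeros. The common matrix has the eigenvalue $t+\sqrt{w_k(1-w_k)}/2$, which exceeds one for $t<1$ close to one. Hence every weight is $0$ or $1$. ∎

### S.2.5 Proof of Proposition S.5

Let $q>N$ be a large power of two. For large $d$, Lemma S.5 provides arrays of an order $d'$ with

$$(1-1/q)\,d\le(1+1/q)^2d'\le d.$$

Assign each label $1,\dots,N$ to $\lfloor q/N\rfloor$ of the $q$ symbols. Assign label $0$ to the remaining symbols and to the blank.

In any row or column, each nonzero label occurs at most $d'/N$ times and at least $(1-N/q)(1-2/q)d'/N$ times. This proves (a) once $q$ is large enough.

For each $k$, let $g_k$ map a symbol with label $a$ to $x_{a,k}$. Then $g_k$ has sum zero and mean square at most $\sigma_k^2$. Lemma S.5 gives $\|M^{(k)}\|_\infty\le(1+1/q)\sigma_k\sqrt{pd'}\le\sigma_k\sqrt{dp}$. ∎

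### S.2.6 Proof of Proposition S.6

If $\|B-\theta J\|=O(\sqrt d)$, testing against $\mathbf 1$ shows that $B$ has density $\theta+o(1)$. Then

$$\|B-\theta J\|^2\ge\|B-\theta J\|_F^2/d=(\theta(1-\theta)+o(1))\,d,$$

which is the lower bound.

For the upper bound, fix $\varepsilon\in(0,1/2)$. Choose a rational $a/N$ near $\theta$ and $c<1$ near one. Consider the list with $a$ copies of $c(1-a/N)$ and $N-a$ copies of $-ca/N$. The choices can be made so that its mean square is at most $\theta(1-\theta)+\varepsilon$, and so that adding $\theta$ moves the two values into $[1-\varepsilon,1]$ and $[0,\varepsilon]$.

Apply Proposition S.5 with $K=p=1$ and $d_0=\lceil d/(1-\varepsilon)\rceil$. By part (a) of that proposition, the order is at least $d$, and each row and column has at most $\varepsilon d_0$ zero labels. Let $M$ be the leading $d\times d$ submatrix, so that $\|M\|^2\le(\theta(1-\theta)+\varepsilon)d_0$.

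Draw independent Bernoulli variables $B_{ij}$ with means $\theta+M_{ij}$, and put $E=B-\theta J-M$. Then $|E_{ij}|\le1$, and the variances in any row or column sum to at most $3\varepsilon d$. Latała (2005) proved that, for independent centered entries and an absolute constant $C$,

$$\mathbb E\|E\|\le C\Big[\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EE_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EE_{ij}^4\Big)^{1/4}\Big].$$

The right side is at most $C'\varepsilon^{1/4}\sqrt d$. Some realization therefore satisfies $\|B-\theta J\|\le\|M\|+C'\varepsilon^{1/4}\sqrt d$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

## S.3 Proofs of Lemmas

The first two lemmas are classical.

**Lemma S.1** (Mallows and Richter, 1969)**.** *Let $\mu$ be the mean of $(1-\gamma)K$ of the coordinates of $x\in\mathbb R^K$, where $0\le\gamma<1$. Then $(\mu-\bar x)^2\le\frac{\gamma}{1-\gamma}V(x)$. For $\gamma>0$, equality holds only if $x$ is constant on these coordinates and constant on the others.*

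*Proof.* The case $\gamma=0$ is trivial. Otherwise, $V(x)$ is the sum of the within-group variance and the between-group variance, and the latter equals $\frac{1-\gamma}{\gamma}(\mu-\bar x)^2$. ∎

**Lemma S.2** (Schur's test)**.** *Suppose that $|\Delta_{ij}|^2\le a_{ij}b_{ij}$, where $(a_{ij})$ is nonnegative with row sums at most $\alpha$, and $(b_{ij})$ is nonnegative with column sums at most $\beta$. Then $\|\Delta\|\le\sqrt{\alpha\beta}$.*

*Proof.* By the Cauchy–Schwarz inequality, $|\sum_j\Delta_{ij}v_j|^2\le\alpha\sum_jb_{ij}|v_j|^2$. Sum over $i$. ∎

**Lemma S.3.** *Let $\mu$ minimize $F(t)=K^{-1}\sum_k\min\{(x_k-t)^2,\eta^2\}$, and let $\mathcal I=\{k:|x_k-\mu|\le\eta\}$.*

*(a) The value $\mu$ is the mean of $x$ over $\mathcal I$, and $(1-|\mathcal I|/K)\eta^2\le V(x)$.*

*(b) Suppose that a fraction $1-e$ of the coordinates equal $\alpha$ and the rest equal $\alpha'$, where $0<e<1/2$ and $|\alpha-\alpha'|>\eta/\sqrt{1-e}$. Then $\mu=\alpha$, and $\mathcal I$ is the majority group.*

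*Proof.* For $\mathcal A\subseteq[K]$, put

$$F_{\mathcal A}(t)=\frac1K\sum_{k\in\mathcal A}(x_k-t)^2+\Big(1-\frac{|\mathcal A|}{K}\Big)\eta^2.$$

Then $F\le F_{\mathcal I}$, with equality at $\mu$, so $\mu$ minimizes $F_{\mathcal I}$. The set $\mathcal I$ is nonempty because $F(x_1)<\eta^2$. Hence $\mu$ is the mean over $\mathcal I$. Moreover, $(1-|\mathcal I|/K)\eta^2\le F(\mu)\le F(\bar x)\le V(x)$.

In (b), $F$ is the minimum of the four functions $F_{\mathcal A}$ in which $\mathcal A$ is the majority, the minority, both groups or neither. Their minimum values are $e\eta^2$, $(1-e)\eta^2$, $e(1-e)(\alpha-\alpha')^2$ and $\eta^2$. The first is strictly the smallest, and it is attained only at $\alpha$. ∎

For the remaining lemmas, let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of two. Arrays have entries that are either symbols in $\mathbb F$ or blank. For $g:\mathbb F\to\mathbb R$ with sum zero, put $\sigma_g^2=q^{-1}\sum_tg(t)^2$. The matrix $g[T]$ is obtained from an array $T$ by applying $g$ to the symbols and replacing blanks with zero.

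The next lemma is the key step. It uses the Jordan–Wigner construction of anticommuting matrices, as in the theory of orthogonal designs. The additional idea is to square the linear terms. The forms then become homogeneous, and anticommutation holds for all nontrivial characters of $\mathbb F$ at once.

**Lemma S.4.** *Let $n=q^{q+1}$. There is an $n\times n$ array $T$ in which each symbol occurs $(1-1/q)n/q$ times in every row and column, and such that $\|g[T]\|=\sigma_g\sqrt n$ for every $g$ with sum zero.*

*Proof.* Let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Then $\chi(t^2)=\chi(t)$. Fix $\theta\in\mathbb F$ with $\chi(\theta)=-1$.

Order the nonzero elements of $\mathbb F$ arbitrarily, and use them to index the standard basis $(c_a)$ of $\mathbb F^{q-1}$. Put $b_a=\theta\sum_{a'<a}c_{a'}$. Then

$$(b_a+b_{a'})\cdot(c_a+c_{a'})=\theta\qquad\text{for }a\ne a'. \tag{S.4}$$

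Define $H_a[x,y]=\chi(x\cdot y+b_a\cdot x+c_a\cdot y)$ for $x,y\in\mathbb F^{q-1}$. Summing over $y$ gives

$$(H_aH_{a'}^\top)[x,x']=q^{q-1}\,1_{\{x+x'=c_a+c_{a'}\}}\,\chi(b_a\cdot x+b_{a'}\cdot x').$$

Exchanging $a$ and $a'$ multiplies this entry by $\chi((b_a+b_{a'})\cdot(x+x'))$. When $a\ne a'$ and the entry is nonzero, this factor is $-1$ by (S.4). Therefore

$$H_aH_{a'}^\top+H_{a'}H_a^\top=2q^{q-1}1_{\{a=a'\}}I. \tag{S.5}$$

Now define the quadratic forms

$$\mathcal Q_a(x,y)=x\cdot y+(b_a\cdot x)^2+(c_a\cdot y)^2,$$

and put $H_a^\lambda[x,y]=\chi(\lambda\mathcal Q_a(x,y))$ for $\lambda\ne0$. Every such $\lambda$ is a square, say $\lambda=\nu^2$. Since $\chi(t^2)=\chi(t)$, we have $H_a^\lambda[x,y]=H_a[\nu x,\nu y]$. This permutation of rows and columns does not depend on $a$. Hence (S.5) holds for the family $(H_a^\lambda)_a$, for every $\lambda\neq0$.

Index the rows of $T$ by $(v,x,t)$ and the columns by $(v',y,t')$, both in $\mathbb F\times\mathbb F^{q-1}\times\mathbb F$. With $a=v+v'$, let the entry be blank if $a=0$, and otherwise let it be

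$$a\,\big(t+t'+\mathcal Q_a(x,y)\big).$$

For $a\neq0$, this runs once through $\mathbb F$ as either $t$ or $t'$ does. The counts follow.

Expand $g(t)=\sum_{\lambda\ne0}\hat g(\lambda)\chi(\lambda t)$. The coefficients are real, and $\sum_\lambda\hat g(\lambda)^2=\sigma_g^2$. Let $P_a[v,v']=1_{\{v+v'=a\}}$, and let $\chi_\lambda$ be the vector $(\chi(\lambda t))_{t\in\mathbb F}$. Then

$$g[T]=\sum_{\lambda\ne0}C_\lambda\otimes\chi_\lambda\chi_\lambda^\top,\qquad C_\lambda=\sum_{a\ne0}\hat g(\lambda/a)\,P_a\otimes H_a^\lambda.$$

The product $P_aP_{a'}^\top=P_{a+a'}$ is symmetric in $a$ and $a'$. By (S.5), the cross terms in $C_\lambda C_\lambda^\top$ therefore cancel, and

$$C_\lambda C_\lambda^\top=q^{q-1}\sum_{a\ne0}\hat g(\lambda/a)^2\,I=q^{q-1}\sigma_g^2I.$$

The matrices $q^{-1}\chi_\lambda\chi_\lambda^\top$ are mutually orthogonal projections. Hence $\|g[T]\|=q\cdot q^{(q-1)/2}\sigma_g=\sigma_g\sqrt n$. ∎

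The last lemma passes to other orders and to several lags. It combines Paley's character matrices with the usual product form of paraunitary filters.

**Lemma S.5.** *Fix $q\ge4$ and $p\ge1$. There is an increasing sequence of orders $d'$, with consecutive ratios tending to one, for which there are $d'\times d'$ arrays $T_1,\dots,T_p$ with the following properties. In any row or column of any array, all symbols occur equally often and at least $(1-2/q)d'/q$ times. For every $g$ with sum zero,*

$$\max_{|z|\le1}\Big\|\sum_{\ell=1}^pg[T_\ell]z^\ell\Big\|\le(1+1/q)\,\sigma_g\sqrt{pd'}.$$

*Proof.* Let $T$ and $n$ be as in Lemma S.4, and put $G=g[T]$. Let $L\equiv1\pmod n$ be a large prime, and set $h=\lfloor L/p\rfloor$ and $d'=Lhn$. By the prime number theorem for arithmetic progressions, consecutive values of $d'$ have ratio tending to one.

Let $\iota:\mathbb F_L^*\to\mathbb Z_n$ be a surjective homomorphism, and let $S$ be the $n\times n$ cyclic shift. Define a block matrix $W$, indexed by $\mathbb F_L$, by $W[i,j]=S^{\iota(i-j)}$ for $i\ne j$ and $W[i,i]=0$.

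On an eigenvector of $S$ with eigenvalue $\omega\ne1$, the matrix $W$ acts as the circulant matrix of the nontrivial multiplicative character $\omega^{\iota(\cdot)}$. The eigenvalues of this circulant are Gauss sums, of modulus $\sqrt L$ or $0$. Thus $W$ preserves $\mathbb C^L\otimes\mathbf 1^\perp$ and has norm $\sqrt L$ there.

Fix an injection $\kappa:[p]\times\mathbb Z_h\to\mathbb F_L$. The array $T_\ell$ consists of $n\times n$ blocks indexed by $(i,i'),(j,j')\in\mathbb F_L\times\mathbb Z_h$. Put $c=\kappa(\ell,i'+j')$. The block is blank if $c\in\{i,j\}$. Otherwise it is $T$ with its rows permuted by $W[i,c]W[c,j]$. In both cases, the corresponding block of $g[T_\ell]$ is $W[i,c]W[c,j]G$.

Each block row and block column has at least $(h-1)(L-1)$ blocks that are not blank. This gives the counts for large $L$.

On $\mathbb C^L\otimes\mathbb C^h\otimes\mathbb C^n$, let $\widetilde W$ denote $W$ acting on the first and third factors, and let $\widetilde G$ denote $G$ acting on the third. Let $Z(z)$ be block diagonal in the first factor and act trivially on the third. Its block at $c=\kappa(\ell,t)$ is $z^\ell$ times the permutation matrix $(1_{\{i'+j'=t\}})$, and its other blocks are zero. Comparing blocks shows that

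$$\sum_{\ell=1}^pg[T_\ell]z^\ell=\widetilde W\,Z(z)\,\widetilde W\,\widetilde G.$$

The columns of $G$ sum to zero, so the range of $\widetilde G$ lies in $\mathbb C^L\otimes\mathbb C^h\otimes\mathbf 1^\perp$. Both $\widetilde W$ and $Z(z)$ preserve this subspace, and $\|Z(z)\|\le1$ for $|z|\le1$. The norm of the product is therefore at most $L\sigma_g\sqrt n$. Since $pd'\ge L(L-p)n$, this is at most $(1+1/q)\sigma_g\sqrt{pd'}$ for large $L$. ∎
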